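# The Price of Post-Hoc Risk Control: Moments Are Minimax Regression Targets for High-Dimensional Linear Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A tail-risk constraint can be enforced after a forecasting model is trained, or it can be built into training. Experiments favor the second option, but they leave open whether a richer forecast would erase the difference. We study this question for bounded losses that are linear in a $d$-dimensional outcome, in the worst case over tasks and distributions. For every optimized certainty equivalent (OCE) risk with finite disutility, we determine the fraction of the end-to-end profit that a task-agnostic regression forecast can guarantee under the best possible post-processing, as $d\to\infty$. With between $\binom{d+r}{r}-1$ and $d^{r+1-\varepsilon}$ outputs, this fraction is the value of a one-dimensional moment problem, and forecasting the moments of degree at most $r$ attains it. For the conditional value-at-risk (CVaR) at level $\delta\ge 7/8$ and a small risk budget $\alpha$, keeping half of the profit in this limit takes $d^{\Theta(\alpha^{-1}\log(1/(1-\delta)))}$ outputs, whereas an end-to-end model needs $d$. For arbitrary convex pretraining losses, we prove lower bounds that match this exponent in $\delta$, though not in $\alpha$, and that are exponential in $d$ when $\alpha=d^{-2}$.

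## 1 Introduction

We ask whether a model must be trained for the risk constraint under which its predictions will be used. Consider a battery operator who trades on electricity price forecasts and must keep the CVaR of its losses below a budget. The operator can take a general-purpose forecast and calibrate its trades afterwards, for instance by conformal risk control [2]. Alternatively, it can train a model for its own trading problem.

Yeh, Christianson, Wierman and Yue [1] developed both options for OCE risks. In their experiments, training through the calibration step earned more than calibrating a pretrained model, and they attribute this to the missing feedback from the task. Their pretrained price model, however, predicts only conditional means. A model that also predicted covariances, quantiles or other features of the tail might need no feedback. One model could then serve every risk-averse user.

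We determine how much such forecasts can achieve for bounded linear losses, in the worst case over tasks and distributions. The post-hoc pipeline is given a perfectly fitted forecast and the best decision rule based on it. Our contributions are as follows.

1. First, we find the exact price of post-hoc control for forecasts that are conditional expectations of arbitrary functions of the outcome (Theorem 1). For every OCE risk with finite disutility, no such forecast with $d^{r+1-\varepsilon}$ outputs improves on the moments of degree at most $r$ as $d\to\infty$. The optimal guarantee is an explicit number $\pi_r$.

2. Second, we evaluate $\pi_r$ up to absolute constants for CVaR at levels $\delta\ge7/8$ (Theorem 2). For $\delta\ge0.98$, a regression forecast with $d^{4-\varepsilon}$ outputs guarantees asymptotically no more than predicting the mean and scaling down every decision so that even the largest possible loss is acceptable.

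3. Finally, for CVaR at levels $\delta\ge3/4$, we prove lower bounds for all convex pretraining losses (Theorem 3). We also treat arbitrary models, including generative ones, that are trained through statistical queries and output far fewer bits than they receive (Theorem 4).

**Related work.** Feldman, Giesecke and Weber [3] characterize the risk functionals that admit direct conformal calibration. Their question concerns validity, and ours concerns the profit that valid rules can earn. In decision-focused learning [4], Cameron et al. [5] show that predicting marginal expectations can be arbitrarily worse than end-to-end learning when the objective is nonlinear. Elmachtoub et al. [6] compare the two approaches within parametric models. We instead optimize over what is predicted.

The closest work concerns forecasts that serve many losses. Gopalan et al. [7] relate sufficient statistics to approximate rank and nearly determine that rank for convex functions of a scalar outcome. Lu, Roth and Shi [8] construct approximate bases for losses with vector outcomes. Lower bounds on the output dimension of *exactly* consistent convex losses appear in [9, 10], and we use their observation that optimality of a $k$-dimensional forecast is preserved under $k$ linear constraints on the distribution. Cristi, Russo and Zhang [11] study the limits of decisions made from moments alone. To our knowledge, the best attainable guarantee under a risk constraint with a given number of outputs was not known.

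Hiding moment-matched distributions on a random set of coordinates or directions is an idea from statistical query and communication lower bounds [12, 13, 14], and Dagan and Feldman [15] apply related ideas to convex losses. Our main technical step makes the matching *exact* for any $k$ functions, while keeping the distributions nonnegative, up to the optimal exponent $r+1$. It combines Lewis's change of density [16] with hypercontractivity.

**Outline.** Section 2 defines the two pipelines. Section 3 treats regression forecasts, Section 4 treats other forms of pretraining, and Section 5 concludes. The proofs are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$ and $\beta=1-\delta$. $T_r$ is the Chebyshev polynomial of degree $r$. For laws on $[-1,1]$, $P\equiv_rQ$ means that their first $r$ moments agree.

## 2 Preliminaries on Post-Hoc and End-to-End Risk Control

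An OCE risk [17] has the form
$$R[L]=\inf_{t\in\mathbb R}\ t+\mathbb E\,\phi(L-t),$$
where $\phi$ is convex and nondecreasing, $\phi(0)=0$ and $1\in\partial\phi(0)$. We assume throughout that $\phi$ is real-valued. The choice $\phi(x)=[x]_+/\beta$ gives $\mathrm{CVaR}^\delta$, the average of the worst $\beta$ fraction of outcomes [18]. We also write $R[P]$ for the risk of a loss with law $P$. Fix a budget $\alpha\in(0,1]$.

Features $X$ are observed before an outcome $Y\in[-1,1]^d$, and a decision $z$ incurs the loss $z^\top Y$. A *task* is a nonempty compact set $\mathcal Z\subseteq\{z:\|z\|_1\le1\}$ with $\lambda\mathcal Z\subseteq\mathcal Z$ for all $\lambda\in[0,1]$. This is the financial part of the battery problem in [1], normalized so that losses lie in $[-1,1]$.

Let $U$ be a possibly randomized function of $X$. A *$U$-policy* is a random decision $Z\in\mathcal Z$ that is independent of $(X,Y)$ given $U$. The best profit available from $U$ is
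$$V(U)=\sup\{-\mathbb E[Z^\top Y]:\ Z\text{ is a $U$-policy and }R[Z^\top Y]\le\alpha\}.$$
We write $V(\emptyset)$ when $U$ is constant, and call such policies *blind*.

The value $V(X)$ is the optimum of the end-to-end problem of [1] over unrestricted models that output a decision in $\mathbb R^d$. If $U$ is a pretrained forecast, then $V(U)$ bounds the profit of every valid post-hoc method that sees the test input only through $U$. Any independent calibration sample counts as part of the policy's randomness, so this includes conformal OCE risk control with i.i.d. data.

**Definition 1.** A *forecaster* $\Gamma$ assigns a nonempty set of forecasts $\Gamma(P)$ to each law $P$ on $[-1,1]^d$. A measurable model $u$ is *fitted* if $u(x)\in\Gamma(\mathrm{Law}(Y\mid X=x))$ for all $x$. The *efficiency* of $\Gamma$ is
$$\mathrm{eff}(\Gamma)=\inf\frac{V(u(X))}{V(X)},$$
where the infimum is over tasks, laws of $(X,Y)$ with $V(X)>0$, and fitted models.

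The forecaster may depend on $R$, $\alpha$ and $d$, but it is chosen before the task and the distribution. As a baseline, the mean forecaster has efficiency at least $\alpha$: take the decision with the highest conditional expected profit and multiply it by $\alpha$.

## 3 The Price of Post-Hoc Control for Regression Forecasts

**Definition 2.** A *regression forecaster with $k$ outputs* is $\Gamma(P)=\{\mathbb E_Pg(Y)\}$ for a bounded measurable $g:[-1,1]^d\to\mathbb R^k$. Let $\rho(d,k)$ be the supremum of the efficiencies of these forecasters.

Up to reparametrization, this covers squared error on any targets, cross-entropy on any discretization, and maximum likelihood in exponential families with bounded sufficient statistics. The *degree-$r$ moment forecaster* takes $g$ to be the $\binom{d+r}{r}-1$ nonconstant monomials of degree at most $r$.

For a scalar loss $W\sim P$ on $[-1,1]$, let
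$$\lambda(P)=\max\{\lambda\in[0,1]:R[\lambda W]\le\alpha\}$$
be the largest acceptable scale. Define
$$\pi_r=\inf\{\lambda(P):\ P\equiv_rQ,\ \ R[Q]\le\alpha,\ \ \mathbb E_QW<0\}.\tag{1}$$
Thus $\pi_r$ measures how far a position may have to be scaled down when its loss shares $r$ moments with an acceptable, profitable one. We always have $\alpha\le\pi_r\le1$.

**Theorem 1.** Fix an OCE risk with real-valued disutility, $\alpha\in(0,1]$ and an integer $r\ge1$.

(i) In every dimension, the degree-$r$ moment forecaster has efficiency at least $\pi_r$.

(ii) If $k_d\le d^{r+1-\varepsilon}$ for some $\varepsilon>0$, then $\limsup_{d\to\infty}\rho(d,k_d)\le\pi_r$.

In particular,
$$\binom{d+r}{r}-1\le k_d\le d^{r+1-\varepsilon}\ \text{ for all large }d\quad\Longrightarrow\quad\lim_{d\to\infty}\rho(d,k_d)=\pi_r .$$

The optimal guarantee is therefore a step function of $\log k/\log d$ that can jump only at integers. For example, $d^{2.99}$ freely designed regression targets are asymptotically no better than the mean and covariance. The same forecaster is optimal for every OCE risk and every budget, so knowing these in advance does not help.

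The heights of the steps depend on the smoothness of $\phi$. If $E_r(\phi)$ is the error of its best uniform approximation on $[-2,2]$ by a polynomial of degree $r$, then
$$\pi_r\ge\frac{\alpha}{\alpha+2E_r(\phi)}.\tag{2}$$
Post-hoc control thus loses nothing if $\phi$ is a polynomial of degree at most $r$ on $[-2,2]$. For the entropic risk, $1-\pi_r$ decays faster than exponentially in $r$. CVaR behaves differently.

### 3.1 Evaluating the price for CVaR

**Theorem 2.** Let $R=\mathrm{CVaR}^\delta$ with $\beta\le1/8$. There is an absolute constant $C$ such that the following hold for all $\alpha\in(0,1]$ and $r\ge1$.

(i) We have
$$\max\Big\{\alpha,\ \frac{\alpha r}{\alpha r+C\log(1/\beta)}\Big\}\le\pi_r\le C\alpha\Big(1+\frac r{\log(1/\beta)}\Big).$$

(ii) If $r\ge2$ and $\beta\,(1+T_r(3))\le2$, then $\pi_r=\alpha$.

(iii) If only convex tasks are allowed in Definition 1, the upper bound in (i) still bounds $\limsup_d\rho(d,k_d)$ whenever $k_d\le d^{r+1-\varepsilon}$.

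By (i), $\pi_r$ has order $\min\{1,\alpha(1+r/\log(1/\beta))\}$. For $\alpha$ below an absolute constant, it follows that efficiency $1/2$ is achieved with, and requires,
$$k=d^{\,\Theta(\alpha^{-1}\log(1/\beta))}$$
regression outputs as $d\to\infty$.

Since $T_3(3)=99$, part (ii) gives $\pi_3=\alpha$ for $\delta\ge0.98$. At these levels, $d^{4-\varepsilon}$ outputs give no asymptotic improvement on the baseline of Section 2.

## 4 Lower Bounds Beyond Regression

Quantile losses and other convex objectives need not produce conditional expectations. The statistics they respond to can change with the distribution. The next definition allows this.

**Definition 3.** A forecaster $\Gamma$ has *order $k$* if for every finitely supported $P_0$ there are a forecast $u_0$ and a function $g:\mathrm{supp}\,P_0\to\mathbb R^k$ such that $u_0\in\Gamma(P)$ for every law $P$ on $\mathrm{supp}\,P_0$ with $\mathbb E_Pg=\mathbb E_{P_0}g$.

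**Example 1.** Let $S(u,y)$ be real-valued and convex in $u\in\mathbb R^k$, and let $\Gamma(P)=\arg\min_u\mathbb E_PS(u,Y)$, assumed nonempty. Take $u_0\in\Gamma(P_0)$. The subdifferential sum rule gives $g(y)\in\partial_uS(u_0,y)$ with $\mathbb E_{P_0}g=0$, and $u_0$ is optimal whenever $\mathbb E_Pg=0$. So $\Gamma$ has order $k$ [9, 10].

**Example 2.** A deterministic algorithm that accesses $P$ through $k$ adaptively chosen expectations has order $k$: let $g$ list the queries it makes at $P_0$. This includes fitting any differentiable model with $D$ parameters to $P$ by $N$ steps of exact gradient descent on an expected loss from a fixed initialization, with $k=DN$.

**Theorem 3.** Let $R=\mathrm{CVaR}^\delta$ with $\beta\le1/4$, and let $\Gamma_d$ have order $k_d$ in dimension $d$.

(i) If $k_d\le d^{\log_2(1/\beta)/7}$, then $\limsup_{d\to\infty}\mathrm{eff}(\Gamma_d)\le8\alpha$.

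(ii) For every $d$ and every even $s\in[2,d-1]$,
$$k_d+1\le10^{-5}(\alpha\beta)^{3/2}\Big(\frac{d-1}s\Big)^{s/2}\quad\Longrightarrow\quad\mathrm{eff}(\Gamma_d)\le5s^{3/2}\alpha .$$

Both bounds hold already for convex tasks of dimension at most two.

For fixed $\alpha<1/16$, part (i) and Theorem 2 show that the best convex pretraining loss needs $d^{\Theta(\log(1/\beta))}$ outputs to reach efficiency $1/2$, with constants depending on $\alpha$. In part (ii), fix $\delta$ and take $\alpha=d^{-2}$ and $s\approx d/4$. Every convex loss with at most $2^{d/5}$ outputs then has efficiency $O(d^{-1/2})$.

These results do not cover a forecast made of random draws from the true conditional law. Such a sampler must first be learned, however. In the statistical query model [19], a standard abstraction of training with inexact gradients, an algorithm requests expectations $\mathbb Ef(X,Y)$ with $|f|\le1$ and receives answers accurate to within $\tau$.

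**Theorem 4.** Let $R=\mathrm{CVaR}^\delta$ with $\beta\le1/4$, let $s\in[2,d-1]$ be even, and let $X$ be uniform on $\{\pm1\}^D$. Consider a randomized algorithm that is not told the task, makes at most $N$ queries of tolerance $\tau$, and returns a possibly randomized model $u:\{\pm1\}^D\to\{0,1\}^b$. Suppose that
$$\frac N{\tau^2}\le\frac1{16}\Big(\frac{d-1}s\Big)^s\qquad\text{and}\qquad b\le\frac{(\alpha\beta)^2D}8 .$$
Then there are a convex task, a law of $Y$ given $X$, and admissible answers for which $V(X)\ge1/6$ and, with probability at least $1/2$,
$$V(u(X))\le10\,s^{3/2}\alpha\,V(X).$$

In the instances behind Theorems 2(ii) and 3(i), the calibrator of [1] itself certifies the superior policy. That policy's loss $L$ has arbitrarily small $\mathbb E[L]_+$. With threshold $t=0$, $n$ calibration points and no scaling, the conformal CVaR statistic is $(1+\sum_i[L_i]_+)/(\beta(n+1))$, which converges to $\mathbb E[L]_+/\beta<\alpha$.

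## 5 Conclusion

For bounded linear losses in high dimension, the worst-case price of applying OCE risk control to a regression forecast is given exactly by the moment problem (1). For CVaR, no fixed polynomial number of outputs removes this price across all tail levels, under any convex pretraining loss. In this sense, a richer general-purpose forecast cannot always replace feedback from the task.

**Limitations and future directions.** The hard distributions depend on the forecaster, so our bounds do not predict the gap on a particular dataset. We compare optimal population values and do not give efficient algorithms that attain them. The exact formula is proved only for regression forecasts. For general convex losses and fixed $\delta$, our results place the exponent needed for efficiency $1/2$ between the orders $\alpha^{-2/3}$ and $\alpha^{-1}$, and we have not closed this gap.

## A Deferred proofs

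### A.1 Stability of the optimal profit

Let $K$ be the Lipschitz constant of $\phi$ on $[-2,2]$. For CVaR, $K=1/\beta$.

**Lemma 1.** Let $L,L'$ take values in $[-1,1]$.

(a) $|R[L]-R[L']|\le K\,\mathbb E|L-L'|$.

(b) $R[\lambda L]\le\lambda R[L]$ for $\lambda\in[0,1]$.

(c) $R[\mathbb E[L\mid\mathcal G]]\le R[L]$ for every $\sigma$-field $\mathcal G$.

(d) Consider two decision problems with values $V$ and $V'$. Suppose that the loss $L$ of each policy in the first can be coupled to the loss $L'$ of a policy in the second with $\mathbb E|L-L'|\le\theta$. Then $V\le(1+K\theta/\alpha)V'+\theta$.

*Proof.* The convex function $\phi(x)-x$ is minimized at $0$, and
$$t+\phi(L-t)=L+[\phi(L-t)-(L-t)].$$
Hence the infimum defining $R$ can be restricted to $t\in[-1,1]$, which gives (a). Part (b) follows from $\phi(\lambda x)\le\lambda\phi(x)$, and (c) from Jensen's inequality. For (d), $R[L]\le\alpha$ implies $R[L']\le\alpha+K\theta$. By (b), the second policy becomes feasible when multiplied by $\alpha/(\alpha+K\theta)$. ∎

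For $t\in[-1,1]$ and $P\equiv_rQ$, the expectations of $\phi(W-t)$ under $P$ and $Q$ differ by at most $2E_r(\phi)$. Together with (b), this proves (2).

### A.2 Hiding an instance from a forecaster

On Boolean cubes, densities, norms and inner products refer to the uniform measure. The Fourier coefficients of $f$ are $\hat f(S)=\langle f,\prod_{i\in S}y_i\rangle$. Densities are *$r$-matched* if their coefficients agree for all $|S|\le r$. We use the hypercontractive inequality [20, Theorem 9.21]: if $f$ has degree at most $s$ and $p\ge2$, then $\|f\|_p\le(p-1)^{s/2}\|f\|_2$.

An *embedding* is a map $\iota:\{\pm1\}^n\to\{\pm1\}^s$ of the form $\iota(y)=(\sigma_iy_{I_i})_{i\in[s]}$, with distinct indices $I_i$ and signs $\sigma_i$. Write $q^\iota=q\circ\iota$ and $\kappa=(s/n)^{r+1}$.

**Lemma 2.** Let $\Delta$ be the difference of two $r$-matched densities on $\{\pm1\}^s$. For a uniformly random embedding and any $f:\{\pm1\}^n\to\mathbb R$,
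$$\mathbb E_\iota\langle\Delta^\iota,f\rangle^2\le4\kappa\|f\|_2^2 .$$

*Proof.* With $I_S=\{I_i:i\in S\}$, we have
$$\langle\Delta^\iota,f\rangle=\sum_{|S|>r}\hat\Delta(S)\,\hat f(I_S)\prod_{i\in S}\sigma_i .$$
Averaging the square over the signs removes the cross terms. Also, $|\hat\Delta(S)|\le2$, and $I_S$ is uniform among sets of its size. The expectation is therefore at most
$$4\sum_{r<j\le s}\frac{\binom sj}{\binom nj}\sum_{|S'|=j}\hat f(S')^2\le4\kappa\|f\|_2^2 .\qquad∎$$

**Lemma 3.** Let $q_0,\dots,q_J$ be $r$-matched densities on $\{\pm1\}^s$. Let $g:\{\pm1\}^n\to\mathbb R^k$, $m=k+1$ and $\eta\in(0,1/2)$. Suppose that for some $p\ge2$,
$$m\big(12J(p-1)^s\kappa m\big)^{p/2}\le\eta^{p+1}.\tag{3}$$
Then there are an embedding $\iota$ and densities $f_1,\dots,f_J$ on $\{\pm1\}^n$ such that, for all $x\in[J]$,
$$\|f_x-q_x^\iota\|_1\le12J\eta\qquad\text{and}\qquad\langle f_x,g\rangle=\langle2\eta+(1-2\eta)q_0^\iota,\ g\rangle .$$

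*Proof.* **Step 1: a basis.** Let $\mathcal V$ be the span of $1$ and the coordinates of $g$, and let $|\cdot|$ denote the Euclidean norm. Following Lewis [16], we choose a basis of $\mathcal V$, written as a vector-valued function $\psi$, with
$$\mathbb E\big[\psi\psi^\top/|\psi|\big]=\mathrm{Id}.\tag{4}$$
To obtain it, start with any basis $v$ and minimize $\mathbb E|Av|$ over matrices with $\det A=1$. The objective is a norm on matrices, so a minimizer exists. The function $\psi=Av$ never vanishes because $1\in\mathcal V$. Differentiating along $e^{tH}A$ gives $\mathbb E[\psi^\top H\psi/|\psi|]=0$ for every traceless $H$. So (4) holds after rescaling.

Taking traces in (4) gives $\mathbb E|\psi|\le m$. Hence the complement of $G=\{|\psi|\le m/\eta\}$ has measure at most $\eta$.

**Step 2: the embedding.** Let $\mathcal W$ consist of the parts of degree at most $s$ of the functions $\mathbf 1_Gv$, $v\in\mathcal V$. This space has dimension at most $m$ and does not depend on $\iota$. Put $\Delta_x=q_x-q_0$, and let $e_x$ be the orthogonal projection of $\Delta_x^\iota$ onto $\mathcal W$.

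Applying Lemma 2 to an orthonormal basis of $\mathcal W$ gives $\mathbb E_\iota\|e_x\|_2^2\le4\kappa m$. Since $\iota(y)$ is uniform for each fixed $y$, we also have $\mathbb E_\iota\|\Delta_x^\iota\mathbf 1_{G^c}\|_1\le2\eta$. By Markov's inequality and a union bound, some $\iota$ satisfies
$$\|e_x\|_2^2\le12J\kappa m,\qquad\|\Delta_x^\iota\mathbf 1_{G^c}\|_1\le6J\eta\qquad\text{for all }x\in[J].$$
The function $\Delta_x^\iota-e_x$ has degree at most $s$ and is orthogonal to $\mathcal W$. Therefore $(\Delta_x^\iota-e_x)\mathbf 1_G$ is orthogonal to $\mathcal V$.

**Step 3: a bounded correction.** Write $e_x=e_x'+e_x''$, where $e_x'=e_x\mathbf 1[|e_x|\le\eta]$. Hypercontractivity and (3) give
$$\|e_x''\|_1\le\eta^{1-p}\|e_x\|_p^p\le\eta^2/m .$$
So the vector $w_x=\mathbb E[e_x''\mathbf 1_G\psi]$ has norm at most $\eta$. The function $c_x=w_x^\top\psi/|\psi|$ is then bounded by $\eta$, and (4) gives $\mathbb E[c_x\psi]=w_x$. Thus $c_x$ and $e_x''\mathbf 1_G$ have the same inner products with $\mathcal V$, and
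$$h_x=\Delta_x^\iota\mathbf 1_G-e_x'\mathbf 1_G-c_x$$
is orthogonal to $\mathcal V$.

Set $f_x=2\eta+(1-2\eta)(q_0^\iota+h_x)$. The function $q_0^\iota+\Delta_x^\iota\mathbf 1_G$ equals $q_x^\iota$ on $G$ and $q_0^\iota$ off $G$, while $|e_x'\mathbf 1_G+c_x|\le2\eta$. Hence $f_x\ge0$. Orthogonality shows that $f_x$ has mass one and the required inner product with $g$. Finally,
$$\|f_x-q_x^\iota\|_1\le4\eta+6J\eta+2\eta\le12J\eta .\qquad∎$$

Suppose that $s,r,J,\eta$ are fixed and $k=O(n^{r+1-\varepsilon})$. Then $\kappa m=O(n^{-\varepsilon})$, so (3) holds for all large $n$ with any fixed $p>\max\{2,2(r+1)/\varepsilon\}$.

An *$r$-matched instance* consists of a feature $X$ uniform on a set of size $J$, an outcome $(Y_0,\xi)\in[-1,1]\times\{\pm1\}^s$, and a task in $\mathbb R^{1+s}$. We require that $Y_0$ be finitely supported and independent of $(X,\xi)$, and that the conditional densities $q_x$ of $\xi$ be $r$-matched. The instance is *$r$-uniform* if they are also $r$-matched with the constant density. Denote its values by $v_1=V(X)$ and $v_0=V(\emptyset)$.

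**Lemma 4.** Take an $r$-matched instance and a forecaster $\Gamma$ in dimension $d=n+1$. Suppose that $\Gamma$ is a regression forecaster with $k$ outputs, or that $\Gamma$ has order $k$ and the instance is $r$-uniform. If (3) holds and $\theta=12J\eta<v_1$, then
$$\mathrm{eff}(\Gamma)\le\Big(1+\frac{K\theta}\alpha\Big)\frac{(1+K\theta/\alpha)v_0+\theta}{v_1-\theta}.$$
The task witnessing this bound is a linear image of the instance's task.

*Proof.* In the regression case, let $g$ be the regression target and let $q_0$ be any one of the $q_x$. In the other case, set $q_0=1$ and take $g$ from Definition 3, with $P_0$ the product of $\mathrm{Law}(Y_0)$ and the uniform law on $\{\pm1\}^n$.

Apply Lemma 3 to $y\mapsto\mathbb Eg(Y_0,y)$. Given $X=x$, let the new outcome consist of $Y_0$ and an independent draw from $f_x$. The conditional expectation of $g$ does not depend on $x$, and in the second case it equals $\mathbb E_{P_0}g$. So a constant model is fitted.

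Map each decision $z$ to the vector with the same entry $z_0$, with entry $\sigma_iz_i$ in position $I_i$, and with zeros elsewhere. This preserves the $\ell_1$ norm, and under $q_x^\iota$ it reproduces the original instance. The laws $f_x$ and $q_x^\iota$ are within $\theta/2$ in total variation. The losses of any policy under the two can therefore be coupled with $\mathbb E|L-L'|\le\theta$. Apply Lemma 1(d) to the blind values and, in the opposite direction, to the end-to-end values. ∎

**Lemma 5.** Take a task and an outcome $W$ in a fixed dimension $D$, with $X$ uniform on $[J]$ and $V(X)>0$. Suppose that the conditional moments of $W$ of degree at most $r$ do not depend on $X$. If $k_d\le d^{r+1-\varepsilon}$, then
$$\limsup_d\rho(d,k_d)\le V(\emptyset)/V(X),$$
using only linear images of this task.

*Proof.* Given $(X,W)$, draw independent signs $\xi_{j,l}$ with mean $W_j$, for $j\in[D]$ and $l\in[a]$. Each Fourier coefficient of the law of $\xi$ given $X$ is a conditional moment of $W$ of the same degree. These laws are therefore $r$-matched.

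Set $Y_0=0$, and let the decision $z$ put weight $z_j/a$ on each $\xi_{j,l}$. This changes the loss of any policy by at most $a^{-1/2}$ in $L^1$. By Lemma 1(d), both values of the Boolean instance converge to the original ones as $a\to\infty$. Now apply Lemma 4 and take $d\to\infty$, $\eta\to0$ and $a\to\infty$, in that order. ∎

### A.3 Proof of Theorem 1

**Part (i).** Let $U$ be the vector of conditional moments of degree at most $r$, so that $\mathbb E[Y^{\otimes j}\mid X]=M_j(U)$ for $j\le r$. Let $Z$ be a feasible $X$-policy with positive profit. Define a $U$-policy $Z'$ by drawing afresh from the conditional law of $Z$ given $U$.

The pairs $(Z,U)$ and $(Z',U)$ have the same law, and both decisions are independent of $Y$ given $X$. For $j\le r$,
$$\mathbb E(Z^\top Y)^j=\mathbb E\langle Z^{\otimes j},M_j(U)\rangle=\mathbb E\langle Z'^{\otimes j},M_j(U)\rangle=\mathbb E(Z'^\top Y)^j .$$
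The laws $Q$ of $Z^\top Y$ and $P$ of $Z'^\top Y$ are therefore admissible in (1). The policy $\lambda(P)Z'$ is feasible and earns a fraction $\lambda(P)\ge\pi_r$ of the profit of $Z$.

**Part (ii).** Take $P,Q$ admissible in (1), with common mean $-\mu<0$. Let $X$ be uniform on $[J]$. Given $X$, let $W_1,\dots,W_J$ be independent, with $W_X\sim Q$ and all other coordinates distributed as $P$. The conditional moments of degree at most $r$ do not depend on $X$.

Use the task $\{ae_j:a\in[0,1],\ j\in[J]\}$, where $e_j$ is the $j$th unit vector. The policy $e_X$ is feasible, so $V(X)\ge\mu$.

A blind policy has loss $AW'$, where the random scale $A$ is independent of
$$W'\sim P_J=(1-1/J)P+Q/J .$$
Its profit is $\mu\,\mathbb EA$. If it is feasible, Lemma 1(c) gives $R[(\mathbb EA)W']\le\alpha$, so $\mathbb EA\le\lambda(P_J)$. By Lemma 1(a,b),
$$\lambda(P_J)\le\Big(1+\frac{2K}{J\alpha}\Big)\lambda(P).$$
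Apply Lemma 5, let $J\to\infty$, and take the infimum over $P$ and $Q$. ∎

### A.4 Proof of Theorem 2

**Lemma 6.** If $P\equiv_rQ$ and $\beta\le1/8$, then
$$|\mathrm{CVaR}^\delta[P]-\mathrm{CVaR}^\delta[Q]|\le16e\lceil\log(1/\beta)\rceil/r .$$

*Proof.* We use the classical generalized Jackson kernel. Let $p=\lceil\log(1/\beta)\rceil\ge3$, $n=\lfloor r/p\rfloor+1$ and $h=\pi/n$. Let $\Theta$ have density on $[-\pi,\pi]$ proportional to
$$F(\vartheta)=\Big(\frac{\sin(n\vartheta/2)}{n\sin(\vartheta/2)}\Big)^{2p}.$$
This is an even trigonometric polynomial of degree $p(n-1)\le r$. It satisfies $F\le\min\{1,(h/|\vartheta|)^{2p}\}$, and $F\ge(2/\pi)^{2p}$ on $[-h,h]$. Hence $\int|\vartheta|^pF\le2h^{p+1}$ and $\int F\ge2h(2/\pi)^{2p}$, which gives
$$\|\Theta\|_p\le h\pi^2/4\le8p/r .$$

For $W$ independent of $\Theta$, put $W'=\cos(\arccos W+\Theta)$. Then
$$\mathbb ET_j(W')=\mathbb E\cos(j\Theta)\;\mathbb ET_j(W),$$
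and the first factor vanishes for $j>r$. So $W'$ has the same law under $W\sim P$ and under $W\sim Q$.

We have $|W'-W|\le|\Theta|$. Since CVaR is monotone and subadditive, the risks of $W$ and $W'$ differ by at most $\mathrm{CVaR}^\delta[|\Theta|]$. By Hölder's inequality, this is at most $\beta^{-1/p}\|\Theta\|_p\le8ep/r$. ∎

**Lemma 7.** Let $b\in(0,1)$, $\gamma\in(0,1]$ and $\tau\ge0$. Let $\mathcal Q$ be the set of laws on $[-1,1]$ with $\mathbb E_Q[W]_+\le\tau$. Suppose that no pair $P\equiv_rQ$ has $P(\{\gamma\})\ge b$ and $Q\in\mathcal Q$. Then some polynomial $f$ of degree at most $r$ satisfies
$$f\ge0\text{ on }[-1,1],\qquad f(\gamma)>1/b,\qquad\mathbb E_Qf\le1\text{ for all }Q\in\mathcal Q .$$
In particular, $f\le1$ on $[-1,0]$.

*Proof.* The moment vectors of the two families form disjoint compact convex sets. Strict separation gives a nonconstant polynomial with
$$bf(\gamma)+(1-b)\min_{[-1,1]}f>\max_{Q\in\mathcal Q}\mathbb E_Qf .$$
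Subtract the minimum from $f$. The right side is then positive, because $\mathcal Q$ contains every point mass in $[-1,0]$. Divide by it. ∎

**Lemma 8.** Let $\beta\le1/8$ and $\gamma=2^{-11}\min\{1,\log(1/(4\beta))/r\}$. There are laws $P\equiv_rQ$ with $P(\{\gamma\})\ge4\beta$ and $\mathbb E_Q[W]_+\le\beta\gamma/2$.

*Proof.* Suppose not, and take $f$ from Lemma 7 with $b=4\beta\le1/2$ and $\tau=b\gamma/8$. Testing against mixtures of the point masses at $0$ and $w$ shows that $f(w)\le\max\{1,|w|/\tau\}$ on $[-1,1]$.

The trigonometric polynomial $F(\zeta)=f(\sin\zeta)$ therefore satisfies $|F(\zeta)|\le|\zeta+i\gamma|/\tau$ for real $\zeta$. The function $F(\zeta)e^{ir\zeta}/(\zeta+i\gamma)$ is holomorphic in the closed upper half-plane and tends to zero at infinity there. By the maximum principle and conjugation symmetry,
$$|F(\zeta)|\le\frac8b\Big(1+\frac{|\zeta|}\gamma\Big)e^{r|\zeta|}\qquad\text{for all }\zeta\in\mathbb C .$$
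Put $\varrho=2^{11}\gamma\le1$. On the circle $|\zeta|=\varrho$ we get $|F|\le2^{15}b^{-2}\le b^{-17}$. On the segment $[-\varrho,0]$ we have $|F|\le1$.

Consider the disk of radius $\varrho$ slit along this segment. The harmonic measure of the circle at $x\in(0,\varrho)$ is $\omega=\frac4\pi\arctan\sqrt{x/\varrho}$, as one sees by mapping to a half-disk with the square root. At $x=\arcsin\gamma\le\pi\gamma/2$, we have $\omega<1/17$.

The two-constants theorem [21, Section 4.3] bounds $\log|F(x)|$ by the harmonic-measure average of its boundary bounds. Hence $f(\gamma)=F(x)\le b^{-17\omega}<1/b$, a contradiction. ∎

**Part (i).** The lower bound follows from $\pi_r\ge\alpha$, Lemma 6 and Lemma 1(b).

For the upper bound, apply $w\mapsto(w-\gamma/2)/2$ to the laws of Lemma 8. Taking $t=0$ in the definition of CVaR gives $\mathrm{CVaR}^\delta[Q]\le\mathbb E_Q[W]_+/\beta\le\gamma/2$. So the image of $Q$ has nonpositive CVaR and negative mean, while the image of $P$ has CVaR at least $\gamma/4$. Thus $\pi_r\le4\alpha/\gamma$. The claim follows because $\log(1/(4\beta))\ge\frac13\log(1/\beta)$.

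**Part (ii).** Use Lemma 7 with $b=\beta$, $\gamma=1$ and $\tau=0$. If $f$ has degree at most $r$ and $0\le f\le1$ on $[-1,0]$, the extremal property of Chebyshev polynomials gives $2f(1)-1\le T_r(3)$. Then $f(1)\le1/\beta$, so the polynomial in Lemma 7 cannot exist.

Hence there are $P\equiv_rQ$ with $P(\{1\})\ge\beta$ and $Q$ supported on $[-1,0]$. Their common second moment is positive, so $Q$ has negative mean. Since $\mathrm{CVaR}^\delta[P]=1$, we get $\lambda(P)=\alpha$.

**Part (iii).** Take $P,Q$ from Lemma 8. Let $X$ and an unobserved index $A$ be independent and uniform on $\{1,2\}$. Draw $W_A$ from $Q$ if $A=X$ and from $P$ otherwise, and set $W_{3-A}=0$. The outcome is $Y_j=(W_j-\gamma/4)/2$, and the task is the triangle $\{z\ge0:z_1+z_2\le1\}$.

The conditional moments of degree at most $r$ do not depend on $X$, and both coordinates have the same conditional mean $-\mu<0$. Since $\mathbb E[W_X]_+\le\beta\gamma/4$, the policy $e_X$ has nonpositive CVaR. So $V(X)\ge\mu$.

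By Lemma 1(c), a blind policy can be taken deterministic, and by symmetry we may assume $z_1\ge z_2$. The event $\{A=1,X=2,W_1=\gamma\}$ has probability at least $\beta$, and the loss on it is at least $(z_1+z_2)\gamma/8$. Hence $V(\emptyset)\le8\alpha\mu/\gamma$. Lemma 5 completes the proof. ∎

### A.5 Proof of Theorem 3

**Part (i).** Let $h=\lfloor\log_2(1/(2\beta))\rfloor\ge1$, $s=6h$ and $r=\lfloor h/7\rfloor+1$. Following the Gilbert–Varshamov construction, choose $a_1,\dots,a_s\in\mathbb F_2^h$ successively so that none is a sum of at most $r-1$ earlier ones. This is possible because, with $H_2$ the binary entropy,
$$\sum_{j\le h/7}\binom{6h}j\le2^{6hH_2(1/42)}<2^h .$$
Any $r$ of these vectors are linearly independent. So the uniform law on any coset of the group
$$\mathcal C=\{((-1)^{\langle a_i,w\rangle})_{i\in[s]}:w\in\mathbb F_2^h\}$$
is $r$-matched with the constant density.

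Write $\bar\xi$ for the average of the coordinates of $\xi$. By Hoeffding's inequality, a random coset contains a point with $\bar\xi>1/2$ with probability at most $2^he^{-s/8}<1$. Fix a coset $\mathcal C'$ with no such point.

Let $\xi$ be uniform on $\mathcal C$ when $X=1$ and on $\mathcal C'$ when $X=2$, and set $Y_0=-1/2$. The task is the segment of decisions with losses $\lambda(\bar\xi+Y_0)/2$, $\lambda\in[0,1]$.

Choosing $\lambda=\mathbf 1[X=2]$ never gives a positive loss and earns $1/8$, so $v_1\ge1/8$. By Lemma 1(c), a blind policy can be taken deterministic. It earns $\lambda/4$, and it loses $\lambda/4$ when $\xi=(1,\dots,1)$. This happens with probability at least $2^{-h-1}\ge\beta$, so $v_0\le\alpha$.

Finally, $\log_2(1/\beta)/7<(h+2)/7<r+1$. Apply Lemma 4 and take $d\to\infty$ and then $\eta\to0$.

**Part (ii).** Let $\xi$ be uniform on $\{\pm1\}^s$ and let $X=\prod_{i\le s}\xi_i$. The conditional densities $q_x=1+x\prod_i\xi_i$ are $(s-1)$-matched with the constant density.

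Put $M=\sum_{i<s}\xi_i$, which is odd, and $\chi=\prod_{i<s}\xi_i=X\xi_s$. The identity $\sum_{j\le l}(-1)^j\binom nj=(-1)^l\binom{n-1}l$ gives
$$\mathbb E[\chi\mid M>0]=\sigma\mu,\qquad\text{where }\sigma\in\{\pm1\}\text{ and }\mu=2^{2-s}\binom{s-2}{s/2-1}\ge\frac1{\sqrt{2s}} .$$
Let $H=(M-\sigma\chi)/s\in[-1,1]$. It is nonnegative when $M>0$ and nonpositive when $M<0$. Put $c=\mathbb E[H\mid M>0]\in[0,1]$.

Let $B$ be an independent Bernoulli variable with mean $1-2\beta$, and set $Y_0=-(c+B)/2$. The task is the triangle of decisions with losses
$$\frac13\Big[a\Big(\frac Ms+2Y_0\Big)+a'\,\frac{\xi_s}s\Big],\qquad|a'|\le a\le1 .$$
These decisions have $\ell_1$ norm at most one. The coordinate $\xi_s$ is a hedge whose correct direction is revealed by $X$.

The policy $a=1$, $a'=-\sigma X$ has loss $(H-B-c)/3$. The event $\mathcal E=\{B=0,M>0\}$ has probability $\beta$, and $H-B$ is nonnegative on $\mathcal E$ and nonpositive off it. The CVaR of this policy is therefore its mean loss on $\mathcal E$, which is zero. Its profit is
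$$v=\frac{c+1-2\beta}3\ge\frac16,$$
so $v_1\ge v$.

A blind policy can again be taken deterministic. It earns $av$. Since $\xi_s$ is independent of $\mathcal E$, its mean loss on $\mathcal E$ is $a\mu/(3s)$, and this is at most its CVaR. Hence
$$v_0\le3\sqrt2\,s^{3/2}\alpha v .\tag{5}$$

Apply Lemma 4 with $J=p=2$, $r=s-1$ and $\eta=\alpha\beta/576$. Condition (3) reads $24(k_d+1)^2\kappa\le\eta^3$, which follows from the hypothesis. We have $K\theta/\alpha=1/24$ and $\theta\le\alpha v/16$, so
$$\mathrm{eff}(\Gamma_d)\le\frac{25}{24}\cdot\frac{16}{15}\Big(\frac{25}{24}\cdot3\sqrt2\,s^{3/2}+\frac1{16}\Big)\alpha\le5s^{3/2}\alpha .\qquad∎$$

### A.6 Proof of Theorem 4

We use the instance of Theorem 3(ii), with $n=d-1$ and $\kappa=(s/n)^s$. Choose $j\in[D]$ and an embedding $\iota$ independently and uniformly. Given $X$, let the outcome consist of $Y_0$ and an independent draw from $q_{X_j}^\iota$. Embed the task as in Lemma 4. Then $V(X)\ge v\ge1/6$.

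Define the *null law* by replacing $q_{X_j}^\iota$ with the constant density. The oracle returns the null expectation of a query whenever that answer is admissible, and the true expectation otherwise.

Consider the run of the algorithm in which every answer is the null one. This run is independent of $(j,\iota)$. For a query $f$, the true and null expectations differ by
$$\frac12\sum_{x=\pm1}\langle(q_x-1)^\iota,f_x\rangle,\qquad\text{where }f_x(y)=\mathbb E[f(X,Y_0,y)\mid X_j=x].$$
By Lemma 2, the mean square of this difference is at most $4\kappa$. So all null answers are admissible except with probability $4\kappa N/\tau^2\le1/4$.

Let $U=u(X)$ for the model returned by this run. The coordinates of $X$ are independent, so their mutual informations with $U$ satisfy $\sum_iI(X_i;U)\le b\log2$. With probability at least $3/4$ over $j$, we have $I(X_j;U)\le4b\log2/D$. By Pinsker's inequality, the law of $(U,X_j)$ is then within $\alpha\beta/2$ of the product of its marginals in total variation.

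The outcome depends on $(X,U)$ only through $X_j$. Every $U$-policy can therefore be coupled to a blind policy with $\mathbb E|L-L'|\le\alpha\beta$. Lemma 1(d) and (5) give
$$V(U)\le2v_0+\alpha\beta\le10s^{3/2}\alpha v\le10s^{3/2}\alpha V(X).$$
Both events hold with probability at least $1/2$ over $(j,\iota)$ and the algorithm's randomness. By averaging, the same is true for some fixed $(j,\iota)$. ∎
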